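# Asymptotically Optimal Bidding Strategies for Overlapping Ad Campaigns That Arrive over Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how a demand side platform (DSP) should bid in second price auctions when its campaigns have overlapping targeting criteria and become known only when they start. Supply is modelled as a fluid, with arbitrary non-decreasing, right-continuous supply curves. An impression costs at least 1, and a missed impression costs $\theta$. We compare an online DSP that has $s$ times the supply with a DSP that knows all campaigns in advance, and let $\theta\to\infty$.

For supply that varies over time and is forecast exactly, we determine the optimal competitive ratio. It is polynomial in $\theta$, with an explicit exponent, when $s$ is a constant factor below $\ln\theta/\ln\ln\theta$. From a constant factor above this value up to $s=\ln\theta$, it equals $(1+o(1))\,s\,\theta^{1/s}/(e\ln\theta)$. In comparison, re-solving the planning problem at each arrival has ratio at least $\theta/(2s+1)$.

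For stationary supply, the optimal ratio falls from $\theta^{1-o(1)}$ to $1+o(1)$ at $s=(1+o(1))\log_2\ln\theta$. This threshold is attained without any forecast, by a rule in which each campaign sees only its own deliveries.

## 1 Introduction

A DSP signs contracts to deliver a number of impressions to a target audience by a deadline, and buys these impressions in auctions. Tillberg, Marbach and Mazumdar [1] found the cheapest way to do this in one decision period, for overlapping audiences and discontinuous supply curves. They left dynamic strategies as future work. Kinnear, Mazumdar and Marbach [2] added deadlines and time-varying supply, and proposed to handle new contracts by solving the planning problem again.

Both optimality results assume that the campaigns are known. In practice new campaigns keep arriving, and overlap makes this costly. A plan that saves tomorrow's cheap supply for a broad campaign can leave nothing for a narrow campaign that is signed tomorrow. By then today's supply has expired.

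A DSP can protect itself by keeping its contracts small relative to the market. In this paper we ask what a given amount of such *headroom* is worth, and how to bid in order to obtain that value. Headroom $s$ means that the online DSP has $s$ times the supply of a clairvoyant DSP. The parameter $\theta$ is the penalty for a missed impression divided by the lowest price. All results are for a fluid model, with arbitrary targeting and arbitrary arrivals.

Our contributions are the following.

a) For exactly forecast supply at a single price, we give a strategy that misses at most a $1/s!$ fraction of any feasible demand, for every integer $s$. No strategy guarantees a fraction below $s^{-(1+o(1))s}$.

b) For exactly forecast, arbitrary supply curves, we determine the optimal competitive ratio as $\theta\to\infty$ (Theorem 1). In particular, for $s=\sigma\ln\theta$ with fixed $0<\sigma\le1$, it converges to $\sigma e^{1/\sigma-1}$.

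c) For stationary supply curves, we show that the headroom needed to approach the clairvoyant cost is $\log_2\ln\theta+O(\ln\ln\ln\theta)$ (Theorem 2). The strategy uses one bid value per campaign at a time and does not know the supply curves.

None of the upper bounds depends on the number of campaigns, targeting groups or periods.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 treats supply at a single price, where the main idea is easiest to see. Section 5 presents the algorithms and Section 6 the results. Section 7 discusses their use and limits. All proofs are in the appendices.

## 2 Related Work

We group the closest work by what the decision maker knows and is allowed to revise.

*Known campaigns:* We take the supply curves and mixed strategies from [1], and the deadlines and time-varying supply from [2]. These papers optimize for a given set of campaigns. Section 3.3 shows that re-solving is far from optimal when the set grows.

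*Commitment on arrival:* Online load balancing [3, 4] and online allocation with convex costs [5, 6] fix the assignment of a request when it arrives. Our geometric price levels come from this literature. The nested instances of Azar, Naor and Rom [3] force any strategy of this kind to miss at least an $e^{-O(s)}$ fraction of a feasible demand. Its ratio at $s=\sigma\ln\theta$ is therefore polynomial in $\theta$ for small $\sigma$, whereas ours is constant.

*Revisable plans:* The closest model is Riedel's online request server matching [7]. Unit requests arrive with sets of acceptable future time slots, and a slot is assigned only when its time comes. Riedel obtains the optimal deterministic ratio $3/2$ for the number of requests served, without headroom, by maintaining a maximum matching. Our pools also maintain a matching. The new steps are to stack pools that share their extra capacity, and to combine them with prices.

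*Deadline scheduling:* Headroom is resource augmentation in the sense of [8, 9]. One stationary targeting group corresponds to speed scaling on one processor [10, 11]. Anand et al. [12] study deadline-type objectives on unrelated machines with extra speed. We are not aware of earlier sharp thresholds for arbitrary supply curves with overlapping targeting.

*Pacing:* Feedback rules that keep one multiplier per constraint are analyzed in [13, 14], among others. Our strategy for stationary supply refines multiplicative pacing. Its analysis uses the covering argument behind the Hardy–Littlewood maximal inequality, and a device modelled on Doob's upcrossing argument.

## 3 Problem Definition

### 3.1 Targeting Groups and Supply Curves

There are finitely many targeting groups and finitely many decision periods $[t,t+1)$. A *slot* is a pair of a group and a period. Slot $j$ has a supply curve $D_j$, and we write $G_j(b)=\int_0^bD_j(x)\,dx$.

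**Assumption 1.** Each $D_j:[0,\infty)\to[0,\infty)$ is non-decreasing and right-continuous, and $D_j(b)=0$ for $b<1$.

The auctions are second price. Bidding $b$ on a fraction $\gamma$ of the requests of slot $j$ wins $\gamma D_j(b)$ impressions at cost
$$\gamma\,\big(bD_j(b)-G_j(b)\big).\tag{1}$$
Requests flow evenly through a period. The DSP may split them among campaigns and bid values, and may change its bids within a period. These are the mixed strategies of [1].

Supply is *stationary* if each group has the same curve in every period.

### 3.2 Campaigns

There are finitely many campaigns. Campaign $i$ has a demand $I_i>0$, a set of targeted groups, and a *flight* $J_i=[r_i,d_i)$ with integer endpoints. Let $\mathcal A_i$ be the set of slots of its groups during its flight. Only impressions from these slots count toward its demand.

Each missed impression costs $\theta\ge e$. The cost of a strategy is its spend plus these penalties. Let OPT be the infimum of the cost when all campaigns are known in advance. By Assumption 1, $\mathrm{OPT}\ge\sum_iI_i$.

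### 3.3 Online Strategies

An online strategy with headroom $s\ge1$ faces the curves $sD_j$. It knows all the curves, learns of campaign $i$ at time $r_i$, and may be randomized. Its competitive ratio is the supremum, over all instances, of its expected cost divided by OPT. Here OPT uses the original curves $D_j$.

Let $R(s,\theta)$ be the infimum of this ratio over all online strategies. Let $R^{\rm st}(s,\theta)$ be the same quantity for stationary supply.

As an example, consider the strategy that follows a cheapest plan for the campaigns it knows. Let slot $A$ in period 0 have supply $s$ at price 2, and let slot $B$ in period 1 have supply 1 at price 1. A campaign with demand $s$ can use both slots. With headroom $s$, the cheapest plan puts all of it on $B$. In period 1 a campaign with demand 1 arrives that can use only $B$. One impression is missed, while $\mathrm{OPT}\le2s+1$. Re-solving therefore has ratio at least $\theta/(2s+1)$.

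## 4 Supply at a Single Price

Call an instance *simple* if $D_j(b)=c_j$ for all $b\ge1$ and the clairvoyant DSP can deliver every campaign in full. Let $\delta(s)$ be the infimum, over online strategies, of the worst expected fraction of demand missed on a simple instance. On such an instance OPT equals the total demand, so
$$R(s,\theta)\ge\theta\,\delta(s).\tag{2}$$

### 4.1 Pools

We process the slots of a period one at a time, after the arrivals of that period. A *pool* owns a capacity $\kappa_j$ in each slot $j$ and works as follows.

1. When a campaign arrives, some amount of it may be offered to the pool. The pool books the largest part of the offer for which all its outstanding bookings fit into its capacity in admissible, unprocessed slots. It may rearrange earlier bookings to do so. It refuses the rest.
2. When slot $j$ is processed, the pool delivers what some feasible assignment places on $j$. It may also be given extra impressions of slot $j$, with which it delivers other outstanding bookings early.

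Every booking is eventually delivered. We call slot $j$ *congested* for the pool if, after step 2, the pool still has an outstanding booking of a campaign $i$ with $j\in\mathcal A_i$.

**Lemma 1.** Let $\Phi_0$ be the least amount left unassigned when all offers made to a pool are assigned offline within the capacities $\kappa_j$. The total amount that the pool refuses is at most
$$\Phi_0+\sum_{j\text{ congested}}\kappa_j .$$

### 4.2 A Stack of Pools

For an integer $s$, take pools $1,\dots,s$, each with capacities $c_j$. Offer each campaign in full to pool 1, and offer whatever pool $k$ refuses to pool $k+1$.

In slot $j$, first make the planned deliveries of all pools. Use the rest of the $sc_j$ impressions for early deliveries, serving pool $s$ first, then pool $s-1$, and so on.

**Proposition 1.** For every integer $s\ge1$, this strategy misses at most a $1/s!$ fraction of the demand of a simple instance. Moreover, as $s\to\infty$,
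$$\ln\frac1{\delta(s)}=s\ln s+O(s\ln\ln s).$$

Lemma 1 and Proposition 1 are proved in Appendix A.

### 4.3 Discussion

A pool refuses demand on arrival, before any slot of that campaign has expired. The refused demand is thus again a feasible instance. Each further pool needs only one more copy of the supply, because all pools share the capacity used for early deliveries. A further unit of headroom therefore reduces the missed demand by a factor of about $s$.

## 5 Algorithms

### 5.1 Time-Varying Supply

With general supply curves an early delivery can be expensive. We therefore let a pool use only supply far below its own price level, and book the other supply firmly.

Fix $0<\sigma\le1$ and $0<\epsilon\le1/10$, and set
$$p_k=e^{k\epsilon},\quad K=\Big\lceil\frac{\ln\theta}\epsilon\Big\rceil,\quad B=\Big\lceil\frac1\epsilon\ln\frac e{\sigma\epsilon}\Big\rceil,\quad \beta=\sigma\epsilon,\quad \xi=\frac{2e^{1/\sigma}}{\epsilon^2}.$$
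An impression has *class* $k$ if its price lies in $(p_{k-1},p_k]$. The original supply of class $k$ in slot $j$ is $d_{j,k}=D_j(p_k)-D_j(p_{k-1})$. We divide the online supply of slot $j$ into

- a *firm stock* of $\xi d_{j,k}$ impressions of each class $k$;
- a *spot stock* of the same size;
- pools $k=0,\dots,K-1$, where pool $k$ owns $\beta d_{j,l}$ impressions of each class $l\le k-B$, so that its capacity is $\beta D_j(p_{k-B})$.

This requires headroom $2\xi+\beta K$.

**Algorithm 1.**

*Arrival of campaign $i$.* For $k=0,\dots,K-1$, carry out the following two steps. Stop as soon as the bookings of $i$ total at least $I_i$.

1. Book as much of the unbooked demand as possible from the unsold firm stock of class $k$ in the slots $\mathcal A_i$.
2. Offer $\beta I_i$ to pool $k$.

Any demand left after level $K-1$ is written off. We count it as a firm booking at level $K$.

*Processing of slot $j$.* Deliver the firm bookings and the planned deliveries of all pools. Then, for $k=K-1,\dots,0$, let pool $k$ make as many early deliveries as it can from the remaining spot stock of classes at most $k-B$.

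These decisions are computed at the start of the period. Suppose that they call for $y$ impressions of slot $j$, and let $k\ge0$ be least with $sD_j(p_k)\ge y$. The DSP mixes the bids $p_{k-1}$ and $p_k$ so as to win exactly $y$ impressions. This exhausts the lowest classes first. The spend is therefore at most what we obtain by charging $p_l$ for each impression of class $l$ that the algorithm uses.

### 5.2 Stationary Supply

The parameters of this subsection are separate from those above. Fix an integer $q\ge4$, and let $a=1+1/q$ and $h=q^2$. Let $L$ be the least integer with $a^{L-1}\ge q$, and set
$$K=L+\lceil\log_a(q\theta)\rceil,\qquad b_k=\theta a^{k-K},\qquad N=(q+1)hK .$$
Thus $b_K=\theta$ and $b_L\le1/q$.

A campaign with flight $[r,d)$ and demand $I$ counts impressions in *lots* of size $\lambda=I/(qhK)$. It follows the probability density
$$\rho(t)=\frac c{\max(t-r,\;d-t)},\qquad c=\frac1{2\ln2},\qquad r\le t\le d .$$
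We write $\rho(E)$ for the integral of $\rho$ over $E$. The *ticks* of the campaign are the times $t_1,\dots,t_N$ with $\rho([r,t_n])=n/N$, and $t_0=r$.

**Algorithm 2.** Each campaign keeps a notional stock of labelled lots and a list of open orders. Initially there are no orders. The stock holds $h$ *regular* lots of each label $0,\dots,K-1$, and unlimited regular lots of label $K$.

1. At a tick, remove a lot of smallest label. This label $k$ is the *level* of the tick. If the lot is regular, order a regular lot of label $k$ at price $b_k$.
2. At the same tick, consider each $l$ with $L\le l<k$. If the number of ticks so far of level above $l$ is a multiple of $q$, order a *spare* lot of label $l$ at price $b_{l-L+1}$.
3. Whenever the campaign has won another $\lambda$ impressions, close an order of highest price and add its lot to the stock.

During its flight, the campaign bids the highest price of an open order. It abstains if there is none. Each request goes to the highest-bidding campaign that targets it, with any fixed rule for ties, and the DSP submits that bid.

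There are finitely many ticks and orders, so all bids are piecewise constant. The regular lots implement multiplicative pacing: the bid grows by a factor $a$ for every $h$ lots of delay. The density $\rho$ and the spare lots are used to obtain the exact leading constant.

## 6 Results

### 6.1 Time-Varying Supply

Write
$$R_\sigma=\max_{u\ge0}\,(1-\sigma u)e^u=\sigma e^{1/\sigma-1},\qquad 0<\sigma\le1 .$$

**Proposition 2.** Let $0<\sigma\le1$ and $0<\epsilon\le1/10$. If $s\ge\sigma\ln\theta+5e^{1/\sigma}/\epsilon^2$, then Algorithm 1 has cost at most $(1+5\epsilon)R_\sigma\,\mathrm{OPT}$.

The proof is in Appendix B. The next result bounds every strategy from below. Its instance uses a rising price sequence that may stop at any time, as in one-way trading [15].

**Proposition 3.** For every $y>1$ and every integer $H\ge1$ with $y^H\le\theta$,
$$R(s,\theta)\ge\frac{y\,(H-s)}{H+1/(y-1)} .$$

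Together, Propositions 1–3 give our main result.

**Theorem 1.** In the model of Section 3, the following hold as $\theta\to\infty$.

1. If $s=\tau\ln\theta/\ln\ln\theta$ with fixed $0<\tau\le1$, then $R(s,\theta)=\theta^{1-\tau+o(1)}$.
2. For fixed $\eta>0$, uniformly over $(1+\eta)\ln\theta/\ln\ln\theta\le s\le\ln\theta$,
$$R(s,\theta)=(1+o(1))\,\frac{s\,\theta^{1/s}}{e\ln\theta}.$$
3. If $s\ge\ln\theta$, then $R(s,\theta)=1+o(1)$.

Proposition 3 and Theorem 1 are proved in Appendix C.

### 6.2 Stationary Supply

**Proposition 4.** Suppose that supply is stationary, that $q\ge4$ is an integer, and that
$$s\ge(1+21/q)\,(\log_2\ln\theta+13\log_2q).$$
Then Algorithm 2 has cost at most $(1+14/q)\,\mathrm{OPT}$.

**Proposition 5.** For every online strategy there is a simple instance with stationary supply on which it misses, in expectation, at least a fraction $\exp(-2^{s+4})$ of the demand.

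**Theorem 2.** There is an absolute constant $C$ such that the following hold for all large $\theta$.

1. If $m\ge0$ and $s\le\log_2\ln\theta-4-m$, then $R^{\rm st}(s,\theta)\ge\theta^{1-2^{-m}}$.
2. If $s\ge\log_2\ln\theta+C\ln\ln\ln\theta$, then $R^{\rm st}(s,\theta)\le1+C/\ln\ln\theta$. Algorithm 2 achieves this bound without knowing the supply curves.

Proposition 4 is proved in Appendix D. Proposition 5 and Theorem 2 are proved in Appendix E.

## 7 Practical Considerations

### 7.1 Meaning of Headroom

Dividing the online supply and all demands by $s$ leaves the cost per impression unchanged. A ratio $R$ therefore says that an online DSP pays at most $R$ times as much per contracted impression as a clairvoyant DSP with contracts $s$ times as large in the same market.

### 7.2 Computation

Algorithm 1 solves only bipartite maximum flow problems. Like the mixed strategies of [1], it uses at most two bid values per slot. Algorithm 2 never constructs the targeting groups. It only tests which campaigns match the current request.

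### 7.3 Limitations

The bound $1/s!$ is informative for small $s$, but the additive terms in Propositions 2 and 4 are large. Theorems 1 and 2 are asymptotic and do not give the best constants for small $s$. Algorithm 1 assumes an exact forecast, and the model ignores the randomness of individual requests.

## 8 Conclusions

We determined, asymptotically and in a fluid model, what it costs a DSP not to know its future campaigns. With time-varying, exactly forecast supply, the optimal ratio ceases to be polynomial at headroom $\ln\theta/\ln\ln\theta$ and reaches $1+o(1)$ at headroom $\ln\theta$. With stationary supply both changes occur at $(1+o(1))\log_2\ln\theta$. The exact value of $\delta(s)$ and the effect of forecast errors remain open.

## A Proofs for Section 4

### A.1 Proof of Lemma 1

Fix the entire run. At any moment, let $u_i$ be the outstanding booking of campaign $i$ if its offer has been made, and its future offer otherwise. For a set $S$ of campaigns, let
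$$f(S)=\sum_{i\in S}u_i-\sum_{j\in\bigcup_{i\in S}\mathcal A_i,\ j\text{ unprocessed}}\kappa_j,\qquad \Phi=\max_Sf(S)\ge0 .$$
The function $f$ is supermodular. By the max-flow min-cut theorem, $\Phi$ initially equals $\Phi_0$. An offer that is booked in full does not change $\Phi$.

Suppose that the pool refuses an amount $z>0$ of campaign $i$, and consider $f$ just afterwards. The outstanding bookings are feasible, so $f\le0$ on sets of campaigns whose offers have been made. The booking of $i$ is maximal, so one such set $T$ contains $i$ and has $f(T)=0$. If $S$ maximizes $f$, then
$$f(S\cup T)\ge f(S)+f(T)-f(S\cap T)\ge f(S).$$
Hence some maximizer contains $i$. Its value was larger by $z$ before the refusal, so $\Phi$ has dropped by at least $z$.

Now suppose that slot $j$ is processed. Deliveries do not increase $\Phi$, and deleting the slot increases it by at most $\kappa_j$. If $j$ is not congested, then no campaign with $u_i>0$ can use $j$, because future campaigns start in later periods. In that case the deletion leaves $\Phi$ unchanged.

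Since $\Phi\ge0$ at the end, the lemma follows. ∎

### A.2 Proof of Proposition 1

*Upper bound.* Let $N_k$ be the total amount offered to pool $k$, and let $N_{s+1}$ be the amount missed. The instance is simple, so $\Phi_0=0$ for every pool.

Suppose that slot $j$ is congested for pool $k$. Then all $sc_j$ impressions were used, and pools $1,\dots,k-1$ made no early deliveries. Pools $k,\dots,s$ thus received at least $(s-k+1)c_j$ impressions of this slot. Over all slots they receive at most $N_k$. Lemma 1 gives $N_{k+1}\le N_k/(s-k+1)$, and so $N_{s+1}\le N_1/s!$.

For real $s$, using $\lfloor s\rfloor$ pools gives $\ln(1/\delta(s))\ge s\ln s-O(s)$.

*Lower bound.* Let $s\ge3$, $m=\lceil s\ln s\rceil$ and $H=\lceil(s+1)/(1-1/\ln s)\rceil$. Take a complete $m$-ary tree of depth $H$, and a uniformly random path $v_0,\dots,v_H$ from the root to a leaf.

Each leaf is a group with supply 1 in period $H$ only. For $0\le t<H$, a further group $A_t$ has supply $m^{H-t-1}$ in period $t$ only. At time $t$, each leaf below $v_t$ receives a campaign with demand 1 and flight $[t,H+1)$, which targets that leaf and $A_t$.

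The instance is simple. Indeed, serve a campaign of time $t$ from $A_t$ if its leaf is at or below $v_{t+1}$, and from its leaf otherwise. Each leaf is then used at most once. The total demand is at most $2m^H$ and does not depend on the path.

During period $t$, the leaf $v_H$ is conditionally uniform over the $m^{H-t}$ leaves below $v_t$. An online strategy therefore gives the new campaign of $v_H$ at most $s/m$ impressions from $A_t$, in expectation. The $H$ campaigns of $v_H$ receive at most $s$ more from the leaf. The expected amount missed is at least $H(1-s/m)-s\ge1$.

This also holds for some fixed path. Hence $\delta(s)\ge m^{-H}/2$, and $H\ln m=s\ln s+O(s\ln\ln s)$. ∎

## B Proof of Proposition 2

The hypothesis gives $s\ge2\xi+\beta K$, so the algorithm can be run. Write $x=e^{1/\sigma}$. The choice of $B$ gives
$$x/\epsilon\le R_\sigma\,p_B\le e^\epsilon x/\epsilon.\tag{3}$$
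We first bound the cost by a weighted count of refusals. We then bound this count by OPT.

### B.1 Cost in Terms of Refusals

Let $\ell_i\le K$ be the last level that campaign $i$ enters. For $k<\ell_i$, let $z_{i,k}\in[0,1]$ be the fraction of its offer that pool $k$ refuses. Define
$$u_i=\epsilon\sum_{k<\ell_i}(1-z_{i,k}),\qquad w_i=1+\sum_{k<\ell_i}z_{i,k}(p_{k+1}-p_k),\qquad Y=\sum_iw_iI_i .$$
The pools below level $\ell_i$ book $\sigma u_iI_i$ of campaign $i$. Hence $u_i\le1/\sigma$, and the firm bookings of $i$ total at most $(1-\sigma u_i)I_i$.

For $Z\le k$ and $z\in[0,1]$, convexity gives
$$e^{\epsilon(Z+z)}-e^{\epsilon Z}\le p_k\,z\,(e^\epsilon-1)=z(p_{k+1}-p_k).$$
Summing this along the partial sums of the $z_{i,k}$ gives $\exp(\epsilon\sum_{k<\ell_i}z_{i,k})\le w_i$. Therefore
$$p_{\ell_i}\le e^{u_i}w_i\le xw_i.\tag{4}$$

Let $F_k$ be the volume of firm bookings at level $k$, and let $F=\sum_{k\le K}p_kF_k$. Since $p_K\ge\theta$, the quantity $F$ covers the firm purchases and the penalties. By (4),
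$$F\le\sum_i(1-\sigma u_i)e^{u_i}w_iI_i\le R_\sigma Y.\tag{5}$$

The pools book at most $(1+\beta)I_i\le2I_i$ of campaign $i$. Each of these impressions is charged at most $p_{\ell_i}/p_B$. By (3) and (4), they cost at most $2xY/p_B\le2\epsilon R_\sigma Y$ in total. Therefore
$$\text{cost}\le(1+2\epsilon)R_\sigma Y.\tag{6}$$

### B.2 Refusals in Terms of OPT

Fix a clairvoyant strategy with cost $C^*$. We may assume that it does not overdeliver. Let $O_k$ be the demand that it either misses or buys at a price above $p_k$. Let $N_k=\sum_{i:\ell_i\ge k}I_i$.

Fix $k<K$, and let $S_k$ be the set of campaigns that make an offer to pool $k$. We bound the two terms in Lemma 1.

For $i\in S_k$ and $l\le k$, the firm stock of class $l$ is sold out in all slots of $\mathcal A_i$. The slots in which it is sold out satisfy $\sum_jd_{j,l}\le F_l/\xi$. The clairvoyant strategy thus buys at most $F_l/\xi$ impressions of class $l$ for $S_k$. Its purchases for $S_k$ of classes at most $k-B$, scaled by $\beta$, fit into pool $k$. With $F_l=0$ for $l<0$, we obtain
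$$\Phi_0\le\beta\Big(O_k+\frac1\xi\sum_{k-B<l\le k}F_l\Big).$$

If slot $j$ is congested for pool $k$, then its $\xi D_j(p_{k-B})$ spot impressions of classes at most $k-B$ all went to pools $k,\dots,K-1$. These pools book at most $2N_k$ in total. The capacity of pool $k$ in its congested slots is therefore at most $2\beta N_k/\xi$.

Lemma 1, divided by $\beta$, now gives
$$\sum_{i:\ell_i>k}z_{i,k}I_i\le O_k+\frac1\xi\sum_{k-B<l\le k}F_l+\frac{2N_k}\xi .$$
Multiply by $p_{k+1}-p_k$, sum over $k<K$, and add $\sum_iI_i$ to both sides. The left side becomes $Y$. On the right side:

- The sum $\sum_iI_i+\sum_k(p_{k+1}-p_k)O_k$ is at most the clairvoyant cost with all prices and the penalty rounded up to the grid. This is at most $e^\epsilon C^*$.
- The terms in $F_l$ contribute at most $p_BF/\xi$. By (3) and (5), this is at most $e^\epsilon\epsilon Y/2$.
- The terms in $N_k$ contribute at most $(2/\xi)\sum_ip_{\ell_i+1}I_i$. By (4), this is at most $e^\epsilon\epsilon^2Y$.

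Hence $Y\le e^\epsilon C^*+\epsilon Y$. By (6), the cost is at most
$$\frac{(1+2\epsilon)e^\epsilon}{1-\epsilon}\,R_\sigma C^*\le(1+5\epsilon)R_\sigma C^* .$$
Taking the infimum over clairvoyant strategies completes the proof. ∎

## C Proofs of Proposition 3 and Theorem 1

### C.1 Proof of Proposition 3

For $l=1,\dots,H$, group $A_l$ has supply 1 at price $y^l$ in period $l$ only. A further group $B$ has supply 1 at price 1 in period $H+1$ only. Campaign $l$ arrives at time $l$, has demand 1, and can use $A_l$ and $B$.

Instance $k$ consists of campaigns $1,\dots,k$. Serving campaign $k$ from $B$ and each earlier campaign from its own group gives $\mathrm{OPT}\le y^k/(y-1)$.

Consider a strategy with ratio $\Gamma$. Let $g_l$ be the expected part of the demand of campaign $l$ that it serves from $A_l$. This is the same in all instances $k\ge l$. The instances $k<H$ give
$$\sum_{l\le k}g_ly^l\le\frac{\Gamma y^k}{y-1}.$$
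In instance $H$, the expected amount missed is at least $H-s-\sum_lg_l$. Since $\theta\ge y^H$,
$$\sum_{l\le H}g_ly^l+y^H\Big(H-s-\sum_{l\le H}g_l\Big)\le\frac{\Gamma y^H}{y-1}.$$
Multiply the $k$th inequality by $(y-1)y^{-k}$ and the last one by $y^{1-H}$, and add them. The coefficient of $g_l$ is $y(1-y^{l-H})+y^{1+l-H}-y=0$. What remains is
$$y(H-s)\le\Gamma\Big(H+\frac1{y-1}\Big).\qquad∎$$

### C.2 Proof of Theorem 1

An instance without supply shows that $R(s,\theta)\ge1$. Also, $R(s,\theta)$ is non-increasing in $s$. Part 3 therefore follows from part 2.

*Part 2.* Let $\sigma=s/\ln\theta$. Then $R_\sigma=s\theta^{1/s}/(e\ln\theta)$ and $e^{1/\sigma}\le(\ln\theta)^{1/(1+\eta)}$.

For the upper bound, fix $\epsilon$ and put $\sigma'=\sigma-10e^{1/\sigma}/(\epsilon^2\ln\theta)$. Then $(\sigma-\sigma')/\sigma^2\to0$ uniformly. It follows that $1/\sigma'-1/\sigma\to0$ and $R_{\sigma'}/R_\sigma\to1$. For large $\theta$, Proposition 2 applies with $\sigma'$. Since $\epsilon$ is arbitrary, $R(s,\theta)\le(1+o(1))R_\sigma$.

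For the lower bound we may assume $\sigma<1$. Apply Proposition 3 with $u=1/\sigma-1$, $y=e^u$ and $H=\lfloor(\ln\theta)/u\rfloor$. Since $u\le\ln\ln\theta$,
$$(y-1)H\ge\ln\theta-u\to\infty,\qquad 1-\frac sH\ge1-\frac{(1-\sigma)\ln\theta}{\ln\theta-u}=(1-o(1))\sigma .$$
Thus $R(s,\theta)\ge(1-o(1))\sigma e^u=(1-o(1))R_\sigma$.

*Part 1.* Here $s\ln s=(\tau+o(1))\ln\theta$. The lower bound follows from (2) and Proposition 1.

For the upper bound, fix $0<\tau'<\tau$ and let $\theta'=\theta^{\tau'}$. Treat every price below $\theta/\theta'$ as equal to $\theta/\theta'$. This increases OPT by a factor of at most $\theta/\theta'$, and it only overstates the online cost. After rescaling prices, the new instance has penalty $\theta'$. Hence
$$R(s,\theta)\le(\theta/\theta')\,R(s,\theta').$$
By part 2, $R(s,\theta')=O(\ln\theta)$. Letting $\tau'\uparrow\tau$ completes the proof. ∎

## D Proof of Proposition 4

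### D.1 A Single Campaign

Fix a campaign. Let $W(t)$ be its bid and $X(t)$ its cumulative number of impressions.

For $0\le k<K$, let $n_k$ be the number of ticks of level above $k$. Let $H_k$ be the union of the intervals $[t_{n-1},t_n)$ that end in such a tick, so that $\rho(H_k)=n_k/N$. We use three facts.

**(F1)** *We have $W\ge b_k$ on $H_k$.* The stock only grows between ticks. It therefore holds no lot of label $k$ during an interval of $H_k$, and the regular lots of that label are on order.

**(F2)** *At a tick of level $k$, every open order has price at most $b_k$.* More generally, no open order has a price above $b_l$ for any label $l$ in stock. New orders preserve this property, because a tick removes a smallest label. Closing an order preserves it too, because that order has the highest price, and its price is at most $b_l$ for its own label $l$.

**(F3)** *If $n_{k+1}>0$, then $n_k\ge h$.* The $h$ initial lots of label $k+1$ are removed before any tick of a higher level.

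Suppose that $k\ge L$ and $n_k>0$. Let $C_k$ be the connected component of $H_{k-L}$ that contains the last tick interval of $H_k$. Let $m_k$ be the number of tick intervals in $H_k\cap C_k$. Call such a $k$ *good* if $m_k\ge q$ and $C_k$ consists of at most $q^2m_k$ tick intervals. Call any $k$ *wide* if $n_k\ge h$.

Let $\mu'_k=\rho(H_k\cap C_k)$ for good $k$, and $\mu''_k=\rho(H_k)$ for wide $k$. Both are zero otherwise. Set
$$\mu_k=\frac{\mu'_k+6\mu''_k/q}{1+6/q},\qquad w=\sum_{k=0}^{K-1}\mu_k(b_k-b_{k-1}),\qquad \Gamma=a^2(1+6/q).$$
Then $0\le\mu_k\le1$, $0\le w\le\theta$ and $\Gamma\le1+12/q$.

**Lemma 2.** We have $\displaystyle\int W\,dX+\theta\,(I-X(d))^+\le\frac{2I}q+\Gamma wI$.

*Proof.* Let $T$ be the sum of the prices of all orders ever placed. We first show that the left side is at most $\lambda T$.

The bid does not fall between two closings. The $\lambda$ impressions that close an order are thus won at bids no larger than its price. A final incomplete lot, of size $x<\lambda$, is likewise covered by the highest order still open.

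Let $M$ be the number of closed orders, and $U$ the number of orders of label $K$ that are open at the end. Counting the lots removed gives $N\le hK+M+U$. Since $\lambda(N-hK)=I$, we get $I-X(d)\le\lambda U-x$. If $U=0$, nothing is missed. Otherwise these $U$ orders of price $\theta$ cover both the incomplete lot and the penalty.

It remains to bound $T$. Let $A=\sum_kb_kn_k/q$. Since $b_{k+1}-b_k=b_k/q$, the prices of the levels of all ticks sum to at most $Nb_L+\sum_{k\ge L}b_kn_k/q$. Since $b_{k-L+1}\le b_k/q$, the prices of the spare orders sum to at most $A/q$.

Fix $k\ge L$ with $n_k>m_k$. The interval $C_k$ starts at a tick of level at most $k-L$. By (F2), the $\lfloor(n_k-m_k)/q\rfloor$ earlier spare orders of label $k$ are closed by then. Their lots are removed before the last tick of level above $k$, and each such removal saves a regular order of price $b_k$. Therefore
$$T\le Nb_L+\sum_{k\ge L,\ n_k>0}\Big(\frac{b_km_k}q+b_k\Big)+\frac Aq .$$

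If a level $k$ in this sum is not good, then $m_k<q$ or $m_k<n_{k-L}/q^2$. Using $a^L\le a^2q$, we get
$$\frac{b_km_k}q\le b_k+\frac{a^2b_{k-L}n_{k-L}}{q^2}.$$
Hence
$$T\le Nb_L+\sum_{k\text{ good}}\frac{b_km_k}q+2\sum_{k:\,n_k>0}b_k+(1+a^2)\frac Aq.\tag{7}$$

Let $A'=\sum_{k\text{ wide}}b_kn_k/q$. If all $n_k$ vanish, so do the last two terms of (7). Otherwise let $k^*$ be the largest $k$ with $n_k>0$. By (F3), all $k<k^*$ are wide, so $A'\ge q^2(b_{k^*}-b_0)$. Also $A\le A'+qb_{k^*}$ and $\sum_{k\le k^*}b_k\le(q+1)b_{k^*}$. For $q\ge4$, the last two terms of (7) are therefore at most
$$(2q+3+a^2)\Big(b_0+\frac{A'}{q^2}\Big)+(1+a^2)\frac{A'}q\le4qb_0+\frac{6A'}q\le\frac{Nb_L}q+\frac{6A'}q .$$

Finally, $\lambda N=aI$ and $b_k/q=a(b_k-b_{k-1})$. This gives $\lambda T\le a^2b_LI+\Gamma wI$, and $a^2b_L\le2/q$. ∎

### D.2 A Covering Inequality

We write $|E|$ for Lebesgue measure, and $\rho_i$ for the density of flight $J_i$. A maximum over an empty set is zero.

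**Lemma 3.** Let $E$ be a finite union of bounded intervals, and let $0<\alpha,\beta\le1$. Consider finitely many flights $J_i$ with subintervals $C_i$ such that $|C_i|\ge\alpha|J_i|$ and $|E\cap C_i|\ge\beta|C_i|$. Then $f(t)=\max_{i:\,t\in J_i}\rho_i(E\cap C_i)$ satisfies
$$\int f\le\Big(\log_2\frac1\alpha+2\log_2\frac1\beta+5\Big)|E| .$$

*Proof.* We can treat the components of $\bigcup_iC_i$ separately and add the bounds. So assume that this union is one interval $U$, and that $E\subseteq U$.

Any finite family of intervals has a subfamily with the same union that covers each point at most twice. Applied to the $C_i$, this gives $|U|\le2|E|/\beta$.

Since $\rho_i\le2c/|J_i|$, the set $\{f>y\}$ is a union of flights with $|J_i|\le2c|E\cap J_i|/y$. By the same covering fact, its measure is at most $4c|E|/y$. Now $f\le1$ and $4c<3$. The integral of $f$ over the points within distance $|U|$ of $U$ is thus at most
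$$\int_0^1\min\Big(3|U|,\frac{4c|E|}y\Big)dy=4c|E|\Big(1+\ln\frac{3|U|}{4c|E|}\Big)\le\Big(5+2\log_2\frac1\beta\Big)|E| .$$

For $t,t'\in J_i$ we have $\rho_i(t')\le c/|t-t'|$. At distance $z$ from $U$ we therefore have $f\le c|E|/z$. Moreover $f=0$ if $z>|U|/\alpha$. The remaining points contribute at most
$$2\int_{|U|}^{|U|/\alpha}\frac{c|E|}z\,dz=|E|\log_2\frac1\alpha .\qquad∎$$

### D.3 Combining the Campaigns

We now add the campaign index $i$ to the notation of D.1. Fix a group $g$ with curve $D_g$ and integral $G_g$. Let $V_g(t)$ be the DSP's bid on $g$, with $V_g(t)=0$ when it abstains. Below, $\max_i$ ranges over the campaigns that target $g$ and are in flight at time $t$.

Let $E_k=\{t:V_g(t)\ge b_k\}$. By (F1), $H_{i,k}\subseteq E_k$ for every campaign that targets $g$. Each tick interval of campaign $i$ has length between $|J_i|/(2cN)$ and $|J_i|/(cN)$. Put $\alpha_0=1/(2q^2K)$, and note that $\alpha_0\le q/(2cN)$. We apply Lemma 3 to $E_k$ twice:

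- to the campaigns for which $k$ is good, with intervals $C_{i,k}$, $\alpha=\alpha_0$ and $\beta=1/(2q^2)$;
- to the campaigns for which $k$ is wide, with intervals $J_i$, $\alpha=1$ and $\beta=\alpha_0$.

With $S=\log_2K+6\log_2q+8$, this gives
$$\int\max_i\mu'_{i,k}\,dt\le S|E_k|,\qquad\int\max_i\mu''_{i,k}\,dt\le2S|E_k| .$$
We have $K\le(q+1)\ln(q^2\theta)+3\le2q^2\ln\theta$, so $S\le\log_2\ln\theta+13\log_2q$. Also $a^2(1+12/q)\le1+21/q$. The hypothesis on $s$ then gives
$$\Gamma\int\max_i\mu_{i,k}\,dt\le a^2(1+12/q)S|E_k|\le s|E_k|.\tag{8}$$

The curve $D_g$ is non-decreasing. Among functions $0\le\mu\le1$ on $[0,\infty)$ with integral $w_i$, the indicator of $[0,w_i]$ therefore minimizes $\int\mu D_g$. Hence
$$G_g(w_i)\le\sum_k\mu_{i,k}\big(G_g(b_k)-G_g(b_{k-1})\big).$$
Together with (8), this yields
$$\Gamma\int G_g\big(\max_iw_i\big)\,dt\le s\sum_k|E_k|\big(G_g(b_k)-G_g(b_{k-1})\big)\le s\int G_g(V_g)\,dt.\tag{9}$$

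Next we bound OPT from below. Convexity of $G_g$ gives
$$bD_g(b)-G_g(b)\ge w_iD_g(b)-G_g(w_i)$$
for every bid $b$. Sum this over the bids of any clairvoyant strategy, and use $w_i\le\theta$ for the missed impressions. We obtain
$$\mathrm{OPT}\ge\sum_iw_iI_i-\sum_g\int G_g\big(\max_iw_i\big)\,dt.\tag{10}$$

By (1), the cost of Algorithm 2 equals
$$\sum_i\Big[\int W_i\,dX_i+\theta(I_i-X_i(d_i))^+\Big]-s\sum_g\int G_g(V_g)\,dt .$$
By Lemma 2, (9) and (10), this is at most $(2/q)\sum_iI_i+\Gamma\,\mathrm{OPT}\le(1+14/q)\,\mathrm{OPT}$. ∎

## E Proofs of Proposition 5 and Theorem 2

### E.1 Proof of Proposition 5

Let $H=\lceil2^{s+4}\rceil$ and $f(\ell)=1/((\ell+3)\ln2)$. The groups are the leaves of a complete binary tree of depth $H$. Each has supply 1 per period at price 1. Choose a uniformly random path $v_0,\dots,v_H$ from the root to a leaf.

For all $0\le r<d\le H$, and every node $v$ of depth $d-1$ at or below $v_r$, there is a campaign with flight $[r,d)$. It targets the leaves below $v$, and its demand is $f(d-r)$ times their number. The total demand does not depend on the path.

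*The instance is simple.* Define the *exit time* of a leaf as the largest $t$ for which it is at or below $v_t$. If $v\ne v_{d-1}$, spread the campaign evenly over its leaves. These all have the same exit time, which lies in $[r,d-2]$. If $v=v_{d-1}$, spread it over the half of its leaves that have exit time $d-1$.

Consider a leaf with exit time $\tau$, and write $u=\tau-r$ and $u'=d-1-\tau$. For each pair $u,u'\ge0$, the leaf receives at most one share. The share has size $f(u+u'+1)$, doubled if $u'=0$. Deliver it in period $\tau-u$ if $u\ge u'$, and in period $\tau+u'$ otherwise. Both periods lie in the flight. The load of the leaf in a period at distance $n$ from $\tau$ is then at most
$$f(n+1)+\sum_{l=0}^nf(n+l+1)\le\frac1{\ln2}\sum_{l=n+3}^{2n+4}\frac1l\le1 .$$
So every campaign can be delivered. In particular, the total demand is at most $H2^H$.

*Every online strategy misses demand.* Let $L_i$ be the number of leaves that campaign $i$ targets. Exactly one campaign of each flight targets $v_H$. Summing over these campaigns,
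$$\sum_i\frac{I_i}{L_i}=\sum_{\ell=1}^H(H+1-\ell)f(\ell)\ge\frac H{\ln2}\Big(\ln\frac{H+4}4-1\Big)\ge H\Big(\log_2H-\frac72\Big).$$

Let $x_{i,t}$ be the number of impressions that campaign $i$ receives in period $t$. In that period the strategy knows only $v_0,\dots,v_t$, and every campaign in flight belongs to a node of depth at least $t$. If this node is at or below $v_t$, the campaign targets $v_H$ with conditional probability $L_i/2^{H-t}$. Otherwise the probability is zero. The leaves below $v_t$ supply at most $s2^{H-t}$ impressions in the period. Hence
$$\mathbb E\sum_{i\text{ targets }v_H}\frac{x_{i,t}}{L_i}\le s .$$

Since $L_i\ge1$, the expected amount missed is at least $H(\log_2H-7/2-s)\ge H/2$. For some fixed path, the expected fraction missed is therefore at least $2^{-H-1}\ge\exp(-2^{s+4})$. ∎

### E.2 Proof of Theorem 2

As in (2), Proposition 5 gives $R^{\rm st}(s,\theta)\ge\theta\exp(-2^{s+4})$. This implies part 1. Part 2 is Proposition 4 with $q=\lceil\log_2\ln\theta\rceil$. ∎
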